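# On the Generic Periodicity of Optimal Switching in Impulsive Hybrid Systems on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the optimal trajectories of autonomous impulsive hybrid systems as the number of switchings grows, with the terminal time and the discrete sequence left free. Each discrete state has a compact domain, jumps land in the interiors of these domains, running costs are positive, and the transition graph is strongly connected. The optimal cost between consecutive switchings is assumed finite and semiconcave. In every dimension $n\ge2$, we prove that an arbitrarily $C^2$-small change of the jump map alone makes a single periodic sequence of switching states strictly optimal. The switching states of every optimal trajectory then follow this cycle, with an error that decays exponentially away from a bounded number of exceptional switchings. Under a further regularity hypothesis, satisfied by Riemannian minimum time problems on convex domains, such jump maps form an open and dense set. The same results hold when the switching cost is perturbed instead. This gives a discrete time form of Mañé's conjecture in the $C^2$ topology on every closed manifold.

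## 1. Introduction

Necessary conditions for hybrid optimal control are well developed; see [9, 15, 16] and, for a symplectic treatment, [3]. Taringoo and Caines [17] obtained the Hybrid Minimum Principle (HMP) on Riemannian manifolds for autonomous switchings with state jumps. Their theorem, and the algorithm with which they illustrate it, take the sequence of discrete transitions as given. The number of candidate sequences generally grows exponentially with the number $L$ of switchings, and the HMP does not select among them. Here we ask what globally optimal trajectories look like when the sequence is free and $L$ is large.

Some genericity is needed, since the orbits of any smooth self-map of a closed manifold can occur as optimal switching sequences (Section 5). We work with free terminal time, positive running costs, compact domains, jumps into their interiors, a strongly connected transition graph, and finite semiconcave costs between switchings. In this setting we show that a $C^2$-dense set of jump maps has a strictly optimal cycle. The set is also open under an additional regularity hypothesis (Theorem 4.5). The cycle is an exponential turnpike for all boundary data, and optimal discrete sequences depart from its periodic pattern a number of times bounded independently of $L$ (Theorem 4.6). The jump map need not be invertible, and no hyperbolicity is assumed.

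Turnpike theorems in control usually assume the structure that produces the turnpike: strict dissipativity at an equilibrium or periodic orbit [7, 19], or hyperbolicity of the Hamiltonian flow [14]. Theorem 4.5 says that strict dissipativity at a periodic orbit can be created by a small change of the jumps.

The closest earlier results concern the conjecture of Mañé [11] that a Tonelli Lagrangian with a generic potential has a periodic minimizing measure. Figalli and Rifford [8] proved density in the $C^1$ topology, and in the $C^2$ topology under extra regularity of a critical subsolution. Contreras [5] proved the $C^2$ statement on surfaces, using the generic hyperbolicity established in [6]. For expanding maps, the analogous theorem is due to Contreras [4]; see also [10]. Corollary 4.7 gives the discrete time $C^2$ statement in every dimension. We know of no earlier proof of it, or of a version for jump maps. We make no claim about non-hybrid continuous time Lagrangians, or about topologies finer than $C^2$.

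Two ideas in the proof are borrowed. Penalizing the distance to an almost optimal periodic orbit is used in [18, 12, 13, 4]. Repeated halving of periodic orbits is used in [10], together with the superpolynomial approximation theorem of Bressaud and Quas [1]. That theorem relies on hyperbolic dynamics and is unavailable here.

We replace it by the following observation. One small perturbation turns a well separated cycle with *mean* excess cost $m$ into a cycle with *total* excess cost $O(m)$ and at most three times the period. A bounded number of these steps contradicts any polynomial lower bound for the excess. We also show that such a lower bound must hold if no nearby system has an optimal cycle. The perturbations are produced by moving the landing point of each jump forward along its own optimal continuation.

Section 2 defines the systems and the control problem. Section 3 treats the standard problems between switchings and the average cost. Section 4 states the main results, and Section 5 gives examples. The longer proofs are in Appendices A–E.

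## 2. Hybrid Systems

Throughout, smooth means $C^\infty$. A function is *locally semiconcave* if, in local coordinates, it is the sum of a concave function and a smooth function [2].

**Definition 2.1.** An *impulsive hybrid system with autonomous switching* consists of the following data.

- A closed Riemannian manifold $\mathcal M$ of dimension $n\ge2$, a finite set $Q$ of discrete states, and a compact set $U$ of control values in a Euclidean space.
- For each $q\in Q$, a compact connected domain $\Omega_q\subset\mathcal M$ with smooth boundary, a controlled vector field $f_q(x,u)$, and a running cost $l_q(x,u)>0$. These functions and all their $x$-derivatives are continuous on $\mathcal M\times U$.
- For each $q$, a nonempty union $\Sigma_q$ of components of $\partial\Omega_q$. These components are the *switching manifolds*, and each is labelled with a target discrete state. We write $\Sigma$ for the disjoint union of the $\Sigma_q$, and $q^+(y)$ for the target at $y\in\Sigma$.
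- A smooth *jump map* $\zeta:\Sigma\to\mathcal M$ with $\zeta(y)\in\operatorname{int}\Omega_{q^+(y)}$, and a smooth *switching cost* $\psi:\Sigma\to\mathbb R$, possibly zero.

The Riemannian distance on $\Sigma$ is denoted by $d$, and is infinite between different components. Distances between pairs $z=(\zeta,\psi)$ are measured in the $C^2$ norm, using a fixed embedding of $\mathcal M$ in a Euclidean space.

**Definition 2.2.** A *leg* in the discrete state $q$ from $x\in\operatorname{int}\Omega_q$ to $y\in\Sigma_q$ is a solution of $\dot x=f_q(x,u)$ on some interval $[0,\tau]$, with measurable control, that joins $x$ to $y$ and satisfies
$$\operatorname{dist}(x(t),\partial\Omega_q)\ge b(\tau-t),\qquad 0\le t\le\tau,$$
for some $b>0$. Thus a leg meets the boundary only at its end, and does so transversally. Its cost is $\int_0^\tau l_q\,dt$, and $A_q(x,y)$ is the infimum of these costs. A *hybrid trajectory* is a succession of legs. On reaching $y\in\Sigma$, it pays $\psi(y)$ and restarts at $\zeta(y)$ in the discrete state $q^+(y)$.

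The following two hypotheses are assumed throughout.

***A1*** (Connectivity). The directed graph on $Q$ with arrows $q\to q^+(y)$, $y\in\Sigma_q$, is strongly connected.

***A2*** (Controllability and semiconcavity). Each $A_q$ is finite and locally semiconcave on $\operatorname{int}\Omega_q\times\Sigma_q$.

A third hypothesis is needed only for openness.

***A3*** (Regularity). If $A_q(x,\cdot)+\varphi$ has a local minimum at $y\in\Sigma_q$ for some smooth function $\varphi$, then $A_q$ is $C^2$ near $(x,y)$.

A pair $(y,y')$ with $y\in\Sigma$ and $y'\in\Sigma_{q^+(y)}$ is called an *edge*. The set $\mathcal E$ of edges is a union of products of components of $\Sigma$. By ***A1***, it defines a strongly connected graph on these components. The *transition cost* is
$$c_z(y,y')=\psi(y)+A_{q^+(y)}(\zeta(y),y'),\qquad (y,y')\in\mathcal E. \tag{2.1}$$
We omit the subscript $z$ when it is fixed. A *schedule* is a sequence in $\Sigma$ whose consecutive pairs are edges. It records both the switching states and the discrete sequence.

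**Definition 2.3.** Let an initial state $(q_0,x_0)$, an integer $L\ge1$ and a continuous terminal cost $h$ on $\Sigma$ be given. The *hybrid optimal control problem* is to minimize the total cost over trajectories that make $L$ switchings and stop at the next switching manifold. Its value is
$$J^o(L)=\min\Big\{A_{q_0}(x_0,y_0)+\sum_{k=0}^{L-1}c(y_k,y_{k+1})+h(y_L)\Big\}, \tag{2.2}$$
where the minimum is over schedules with $y_0\in\Sigma_{q_0}$.

A finite schedule is *minimal* if it minimizes $\sum c(y_k,y_{k+1})$ among schedules with the same length and end points. An infinite schedule is minimal if all its finite segments are. The switching states of an optimal trajectory form a minimal schedule. Conversely, a minimizer of (2.2) is realized by trajectories with arbitrarily small loss, and exactly if the infima $A_q$ are attained.

## 3. Standard Optimal Control Problems and the Average Cost

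### 3.1. The cost between two switchings

**Lemma 3.1.** *Suppose that $f_q(x,U)=\{\xi\in T_x\mathcal M:F(\xi)\le1\}$, where $F$ is positively homogeneous of degree one, and smooth and positive off the zero section. Suppose also that $l_q(x,u)=\ell(f_q(x,u))$ for a smooth positive function $\ell$ on $T\mathcal M$.*

*(i) Then $A_q$ satisfies **A2**, whatever the shape of $\Omega_q$.*

*(ii) Suppose in addition that $F$ is a Riemannian norm, that $\ell=1$, and that $\Omega_q$ is convex in the sense that every minimizing $F$-geodesic from $\operatorname{int}\Omega_q$ to $\Sigma_q$ is a leg. Then $A_q$ is attained and satisfies **A3**.*

*Proof.* See Appendix A. ∎

### 3.2. Cycles and the average cost

A *cycle* $P=(y_0,\dots,y_{N-1})$ of period $|P|=N$ is a periodic schedule, indexed modulo $N$. For a Lipschitz cost $c$ on $\mathcal E$, define
$$\beta(c)=\inf_P\frac1{|P|}\sum_Pc(y_k,y_{k+1}),\qquad e(P)=\sum_P\big(c(y_k,y_{k+1})-\beta(c)\big).$$
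We call $e(P)\ge0$ the *excess* of $P$, and call $P$ *optimal* if $e(P)=0$. Clearly $|\beta(c)-\beta(c')|\le\sup|c-c'|$.

A function $g$ on a component of $\Sigma$ is *$\Lambda$-semiconcave* if $g(\gamma(t))-\Lambda t^2$ is concave along every unit speed geodesic $\gamma$. The next lemma belongs to discrete weak KAM theory; see [20].

**Lemma 3.2.** *For every Lipschitz cost $c$ on $\mathcal E$ there is a continuous function $v$ on $\Sigma$ such that the reduced cost*
$$\hat c(y,y')=c(y,y')-\beta(c)+v(y')-v(y)$$
*satisfies $\min_{y'}\hat c(y,y')=0$ for every $y$. If $c$ is $\Lambda$-semiconcave in each variable, then, with $\Gamma=\sqrt{2\Lambda}$,*
$$\sqrt{\hat c(y,y'')}\le\sqrt{\hat c(y,y')}+\Gamma\,d(y',y''). \tag{3.1}$$

*Proof.* We may assume $c\ge0$. For $0<\theta<1$, the contraction principle gives $v_\theta\ge0$ with
$$v_\theta(y)=\min_{y'}[c(y,y')+\theta v_\theta(y')].$$
These functions are uniformly Lipschitz, and $(1-\theta)v_\theta\le\max c$. Every point can be joined to a minimum point of $v_\theta$ by a schedule of bounded length, so $v_\theta-\min v_\theta$ is uniformly bounded. Passing to a subsequence as $\theta\to1$, we obtain $v$ and a constant $b$ with $v(y)+b=\min_{y'}[c(y,y')+v(y')]$.

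Summing around cycles gives $b\le\beta(c)$. An infinite schedule attaining the minimum at every step has arbitrarily close returns. Closing it at these returns gives $\beta(c)\le b$.

Under the second hypothesis, $v$ is a minimum of $\Lambda$-semiconcave functions. Hence $g=\hat c(y,\cdot)$ is $\Gamma^2$-semiconcave. Along a unit speed geodesic starting at $y'$, there is therefore a number $p$ such that
$$0\le g(\gamma(t))\le g(y')+pt+\Gamma^2t^2\qquad(t\in\mathbb R).$$
This forces $|p|\le2\Gamma\sqrt{g(y')}$, and (3.1) follows. ∎

An infinite schedule on whose edges $\hat c$ vanishes is called *calibrated*. One starts from every point of $\Sigma$. It follows that $J^o(L)=\beta(c)L+O(1)$, so $\beta(c)$ is the optimal long run cost per switching.

**Lemma 3.3.** *Suppose that (3.1) holds.*

*(a) If $(y_k)$ is calibrated, $i<j$ and $d(y_i,y_j)<\infty$, then the cycle $(y_i,\dots,y_{j-1})$ has excess at most $\Gamma^2d(y_i,y_j)^2$.*

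*(b) If two entries of a cycle $P$ are at distance at most $t$, there is a cycle $P'$ with $|P'|\le|P|/2$ and $\sqrt{e(P')}\le\sqrt{e(P)}+\Gamma t$.*

*Proof.* The excess is the sum of $\hat c$ around the cycle. In (a), only the edge $(y_{j-1},y_i)$ contributes, and (3.1) compares it with $(y_{j-1},y_j)$.

In (b), the two entries cut $P$ into two arcs. Close the shorter arc by redirecting its last edge to its first entry. Then apply (3.1) and the triangle inequality in $\ell^2$. ∎

## 4. Optimal Cycles for Autonomous Impulsive Hybrid Systems

### 4.1. Strictly optimal cycles

For a cycle $O=(o_i)$, let
$$\Delta_O(y,y')=\min\Big\{1,\ \min_i\max\{d(y,o_i),d(y',o_{i+1})\}\Big\}.$$

**Definition 4.1.** An optimal cycle $O$ with distinct entries is *strictly optimal* if there are a continuous function $V$ and a constant $a>0$ such that
$$w(y,y'):=c(y,y')-\beta(c)+V(y')-V(y)\ge a\,\Delta_O(y,y')^2\quad\text{on }\mathcal E. \tag{4.1}$$

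This is a strict dissipation inequality with quadratic margin. The function $w$ vanishes on the edges of $O$, and every optimal cycle is a shift or repetition of $O$. In addition,
$$y\mapsto c(o_{i-1},y)+c(y,o_{i+1})\quad\text{has a minimum at }o_i. \tag{4.2}$$
When the leg costs are differentiable, (4.2) gives $p^-=T^*\zeta\,p^++d\psi$ on $T_{o_i}\Sigma$. Here $p^-=-\partial_yA$ for the incoming leg and $p^+=\partial_xA$ for the outgoing leg. For $\psi=0$, this is the adjoint jump condition of [17].

### 4.2. Preliminary lemmas

Let $\mathcal Z$ be either the set of all pairs $(\zeta,\psi)$ with a given $\psi$, or the set of all pairs with a given $\zeta$. For a cycle $O$ and $0<R\le1$, put
$$D_{O,R}(y)=\min\{d(y,O)^2,R^2\}.$$
The notation $c+\varepsilon D_{O,R}$ means $c(y,y')+\varepsilon D_{O,R}(y)$. We call $O$ *$R$-separated* if its entries are at mutual distances greater than $2R$.

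Fix $z_0\in\mathcal Z$ and a sufficiently small ball $\mathcal N\subset\mathcal Z$ around it. By ***A2***, the costs $c_z$, $z\in\mathcal N$, are uniformly Lipschitz and semiconcave. Squared distances on $\Sigma$ are uniformly semiconcave, and taking minima preserves this property. We may therefore fix one $\Gamma\ge1$ for which (3.1) holds for all the costs
$$c_z+\varepsilon D_{O,R},\qquad z\in\mathcal N,\quad 0\le\varepsilon\le1,$$
independently of $O$ and $R$.

The first lemma shows that a change of the jump map can do the work of a penalty.

**Lemma 4.2.** *There are $C_0$ and $R_0\in(0,1]$ with the following property. Let $z\in\mathcal N$, $0<\varepsilon\le1$ and $0<R\le R_0$, and let $O$ be an $R$-separated cycle. Then there are $z'\in\mathcal Z$, within distance $C_0\varepsilon$ of $z$, and a constant $s$ such that*
$$c_{z'}+s\ge c_z+\varepsilon D_{O,R}\ \text{ on }\mathcal E,\quad\text{with equality on the edges of }O. \tag{4.3}$$

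*Proof.* See Appendix B. ∎

The next lemma converts a small mean excess into a small total excess.

**Lemma 4.3.** *In Lemma 4.2, suppose that $z'\in\mathcal N$ and $e_z(O)/|O|\le\varepsilon R^2/2$. Then there is a cycle $P$ with*
$$|P|\le3|O|,\qquad e_{z'}(P)\le4\Gamma^2R^2.$$

*Proof.* Let $N=|O|$. The equality in (4.3) gives $\beta(c_{z'})+s\le\beta(c_z)+e_z(O)/N$. Let $(y_k)$ be calibrated for $c_{z'}$. Summing (4.3) along it and using $\hat c_z\ge0$, we obtain
$$T\big(\beta(c_{z'})+s\big)\ge T\beta(c_z)+\varepsilon\sum_{k<T}D_{O,R}(y_k)-O(1).$$
Hence the upper average of $D_{O,R}(y_k)$ is at most $R^2/2$. The indices with $d(y_k,O)<R$ therefore have lower density at least $1/2$.

Some block of $3N$ consecutive indices contains more than $N$ of them. Two of the corresponding points lie within $R$ of the same entry of $O$. Apply Lemma 3.3(a). ∎

The last lemma gives exact optimality for a cycle that is much better than all substantially shorter ones.

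**Lemma 4.4.** *For every $\varepsilon\in(0,1]$ there are $\kappa\ge1$, $N_*$ and $\gamma_*>0$ with the following property. Let $z\in\mathcal N$, and let $O$ have period $N\ge N_*$ and excess $0<e_z(O)\le\gamma_*$. Suppose that*
$$e_z(P)\,|P|^\kappa\ge e_z(O)\,N^\kappa\quad\text{whenever }|P|\le N. \tag{4.4}$$
*Then, for some $R\in(0,R_0]$, the cycle $O$ is $R$-separated and is optimal for $c_z+\varepsilon D_{O,R}$.*

*Proof.* See Appendix C. ∎

### 4.3. Statement of the main results

**Theorem 4.5.** *Consider an impulsive hybrid system satisfying **A1** and **A2**.*

*(i) For every fixed switching cost, the smooth jump maps for which the system has a strictly optimal cycle are dense in the $C^2$ topology.*

*(ii) For every fixed jump map, the smooth switching costs for which the system has a strictly optimal cycle are dense in the $C^2$ topology.*

*(iii) If **A3** also holds, both sets are open in the $C^2$ topology.*

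*Proof.* The proof combines Lemma 4.4 with a bounded number of applications of Lemma 4.3. See Appendix D. ∎

**Theorem 4.6.** *Assume **A1** and **A2**, and let $O$ be strictly optimal. There are $C$ and $\theta\in(0,1)$, depending only on the system, with the following property. Every minimal schedule $(y_0,\dots,y_L)$ has an exceptional set $E\subset\{0,\dots,L-1\}$, containing $0$ and $L-1$ and having at most $C$ elements, such that*
$$\Delta_O(y_k,y_{k+1})\le C\,\theta^{\operatorname{dist}(k,E)},\qquad 0\le k<L. \tag{4.5}$$
*Between consecutive elements of $E$, the switching manifolds are visited in the cyclic order of $O$.*

*Every infinite minimal schedule satisfies $d(y_k,o_{k+j})=O(\theta^k)$ as $k\to\infty$, for some $j$. In particular, its discrete sequence is eventually periodic.*

*Proof.* This is the familiar passage from dissipativity to an exponential turnpike (compare [7]), with changes of phase allowed. See Appendix E. ∎

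**Corollary 4.7.** *Let $\Sigma$ be any closed manifold of positive dimension, and let $c_0$ be locally semiconcave on $\Sigma\times\Sigma$. The smooth functions $\psi$ for which $c(y,y')=c_0(y,y')+\psi(y)$ has a strictly optimal cycle form a $C^2$-dense set, which is open if $c_0$ is $C^2$. For these $\psi$, the uniform measure on the edges of the cycle is the unique minimizer of $\int c\,d\mu$ among probability measures with equal marginals.*

*Proof.* The proof of Theorem 4.5(ii) uses only the semiconcavity of the cost and the connectivity of $\mathcal E$. The proof of (iii) also uses that the cost is C² near the edges of the cycle. The last assertion follows by integrating (4.1). ∎

The results also apply to averages per unit time, when switchings earn rewards and a small constant may be added to $\psi$.

**Corollary 4.8.** *Let $\lambda<\min_{q,x,u}l_q(x,u)$. Assume **A1**, and assume **A2** for the running costs $l_q-\lambda$. Denote their average cost per switching by $\beta_\lambda$. If $\beta_\lambda(\zeta,\psi)=0$, then $\lambda$ is the least long run cost per unit time. Moreover, there are pairs $(\zeta',\psi')$ arbitrarily $C^2$-close to $(\zeta,\psi)$, with $\psi'-\psi$ constant, for which $\beta_\lambda=0$ and this value is attained by a strictly optimal cycle.*

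*Proof.* By Lemma 3.2, the cost of any trajectory on $[0,T]$ is at least $\lambda T-C$. Along a calibrated schedule, choose legs with summable losses. Their durations are bounded below, and the resulting trajectory costs at most $\lambda T+C$. This proves the first assertion. For the second, apply Theorem 4.5(i) to $l_q-\lambda$, and set $\psi'=\psi-\beta_\lambda(\zeta',\psi)$. ∎

## 5. Examples

Let $S$ be a closed connected Riemannian manifold of positive dimension, and let $\mathcal M=S\times(\mathbb R/4\mathbb Z)$. Take one discrete state, with $\Omega=S\times[-1,1]$ and $\Sigma=S\times\{1\}$. Let the speed be bounded by one, with $l=1$ and $\psi=0$. By Lemma 3.1, ***A1***–***A3*** hold.

For a smooth map $G:S\to S$, the jump map $\zeta(y)=(G(y),0)$ gives
$$c(y,y')=\sqrt{1+d(G(y),y')^2},\qquad\beta=1.$$
Every orbit of $G$ is a minimal schedule, and the optimal cycles are exactly the periodic orbits of $G$. Thus arbitrary smooth dynamics occurs in the class considered here. Theorem 4.5 is not a closing lemma for $G$, because it also varies the height of the landing point.

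When $S=\mathbb R/\mathbb Z$, the state manifold is a torus. An irrational rotation $G$ gives no optimal cycle. For coprime $j$ and $N$ and small $\varepsilon>0$, consider instead
$$\zeta'(y)=\Big(y+\frac jN,\ \frac{\varepsilon}{N^2}\cos2\pi Ny\Big).$$
This is $C^2$-close to $\zeta$ when $j/N$ is close to the rotation number. Its transition cost is
$$c'(y,y')=\sqrt{\Big(1-\frac{\varepsilon}{N^2}\cos2\pi Ny\Big)^2+d\Big(y+\frac jN,y'\Big)^2}.$$
The cycle $(kj/N)_k$ satisfies (4.1) with $V=0$ and $\beta=1-\varepsilon/N^2$.

## Appendix A. Proof of Lemma 3.1

(i) By Filippov's selection lemma, every absolutely continuous curve with $F(\dot x)\le1$ is a trajectory. Since $\operatorname{int}\Omega_q$ is connected, $A_q$ is finite.

Fix $(x,y)\in\operatorname{int}\Omega_q\times\Sigma_q$, together with coordinates near $x$ and boundary coordinates near $y$. Using cut-off functions, choose a smooth family of diffeomorphisms $\Theta_\eta$ of $\Omega_q$, for small $\eta=(\eta_1,\eta_2)\in\mathbb R^n\times\mathbb R^{n-1}$. We require that $\Theta_0$ be the identity, and that $\Theta_\eta$ translate by $\eta_1$ near $x$ and by $\eta_2$ along the boundary near $y$.

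Let $\gamma$ be a leg whose pair of end points $\xi$ is near $(x,y)$. Reparametrize $\Theta_\eta\circ\gamma$ by $dt'=\omega\,dt$, where
$$\omega=\frac{F(T\Theta_\eta\dot\gamma)}{F(\dot\gamma)},$$
and $\omega=1$ where $\dot\gamma=0$. This preserves the value of $F$ on the velocity. The changes of space and time are bi-Lipschitz, so the result is a leg with end points $\xi+\eta$. Its cost is
$$\int_0^\tau\omega\,\ell\big(T\Theta_\eta\dot\gamma/\omega\big)\,dt.$$

Where $\dot\gamma\ne0$, the factor $\omega$ is a smooth positive function of $\eta$ and of the direction of $\dot\gamma$. The displayed cost and its first two $\eta$-derivatives are therefore bounded by $C\tau$, and hence by a constant times the cost of $\gamma$.

Applied to one leg, this shows that $A_q$ is locally bounded. Applied to minimizing sequences, it gives
$$A_q(\xi+\eta)+A_q(\xi-\eta)-2A_q(\xi)\le C|\eta|^2.$$
A locally bounded midpoint concave function is concave, so ***A2*** follows.

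(ii) Here $A_q$ is the Riemannian distance. Suppose that $A_q(x,\cdot)+\varphi$ has a local minimum at $y$. By the first variation formula, all minimizing unit speed geodesics from $x$ to $y$ have the same terminal velocity component tangent to $\Sigma_q$. They all point outward, so they coincide. Call this geodesic $\gamma:[0,\tau]\to\mathcal M$.

Suppose that a nonzero Jacobi field $Y$ along $\gamma$ vanishes at both ends. Then $Y'(\tau)$ is nonzero and orthogonal to $\dot\gamma(\tau)$. By transversality, some $b\in T_y\Sigma_q$ has $\langle Y'(\tau),b\rangle\ne0$. Fix a curve in $\Sigma_q$ with initial velocity $b$, and a field $B$ along $\gamma$ with $B(0)=0$ and $B(\tau)=b$.

Vary $\gamma$ with the field $B+kY$, keeping $x$ fixed and moving the other end along the fixed curve. The second variation of length is a constant plus $2k\langle Y'(\tau),b\rangle$. This is unbounded below in $k$, which contradicts the local minimum.

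Hence $y$ is not in the cut locus of $x$, and the distance is smooth near $(x,y)$. ∎

## Appendix B. Proof of Lemma 4.2

Take $R_0\le1$ smaller than the injectivity radius of $\Sigma$, and put $s=2\varepsilon R^2$. Fix a smooth function $\chi$ on $[0,\infty)$ with $\chi(0)=1$ and $0\le\chi(t)\le\max\{1-t,0\}$. The functions
$$\chi_i(y)=\chi\big(d(y,o_i)^2/R^2\big)$$
have disjoint supports and $C^2$ norms at most $CR^{-2}$. They satisfy
$$1-\sum_i\chi_i\ge R^{-2}D_{O,R}. \tag{B.1}$$
If the switching cost is being varied, take $\psi'=\psi-s\sum_i\chi_i$.

Suppose now that the jump map is being varied. By ***A2*** and compactness, there are $r_0>0$, $\Lambda_1$ and finitely many charts with convex ranges such that the following holds. For $z\in\mathcal N$ and $y\in\Sigma$, the closed ball of radius $2r_0$ around $\zeta(y)$ lies in one of the chart domains. This domain lies in $\operatorname{int}\Omega_q$, where $q=q^+(y)$, and $A_q(\cdot,y')-\Lambda_1|\cdot|^2$ is concave in the chart for all $y'\in\Sigma_q$.

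Fix $i$, and write $q=q^+(o_i)$ and $x_i=\zeta(o_i)$. Take a minimizing sequence of legs from $x_i$ to $o_{i+1}$. Parametrized by accumulated cost $\sigma$, they solve
$$\frac{dx}{d\sigma}=\frac{f_q(x,u_\nu(\sigma))}{l_q(x,u_\nu(\sigma))}.$$
Let $\Phi^\nu$ be the flow of this equation from $0$ to $s$. If $R_0$ is small, the legs cost more than $s$, and solutions starting in $B(x_i,r_0)$ stay in $B(x_i,2r_0)$ on $[0,s]$. The variational equations bound the derivatives of $\Phi^\nu$ of every order, uniformly in $\nu$, and give $\|\Phi^\nu-\mathrm{id}\|_{C^2}\le Cs$.

Let $\Phi_i$ be a smooth subsequential limit. For $x\in B(x_i,r_0)$ and $y'\in\Sigma_q$, we claim that
$$A_q(\Phi_i(x),y')\ge A_q(x,y')-s,\quad\text{with equality at }(x,y')=(x_i,o_{i+1}). \tag{B.2}$$
Indeed, the arc from $x$ to $\Phi^\nu(x)$ costs $s$ and can be followed by any leg. This gives the inequality. The remaining parts of the minimizing legs give the reverse inequality at $(x_i,o_{i+1})$.

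Decrease $R_0$ so that $\zeta(\operatorname{supp}\chi_i)\subset B(x_i,r_0)$. On $\operatorname{supp}\chi_i$, define in the chart
$$\zeta'=(1-\chi_i)\,\zeta+\chi_i\,\Phi_i\circ\zeta,$$
and put $\zeta'=\zeta$ elsewhere. This is a smooth jump map, and its $C^2$ distance from $\zeta$ is at most $CsR^{-2}=2C\varepsilon$.

On $\operatorname{supp}\chi_i$, semiconcavity and (B.2) give
$$c_{z'}\ge c_z-\chi_is-C\chi_i(1-\chi_i)s^2.$$
For $R_0$ so small that $Cs\le1/2$, it follows that
$$c_{z'}+s\ge c_z+\frac s2\Big(1-\sum_i\chi_i\Big)$$
on all of $\mathcal E$. With (B.1), this is the inequality in (4.3). The equality follows from (B.2) and $\chi_i(o_i)=1$. ∎

## Appendix C. Proof of Lemma 4.4

Choose $\kappa$ and $N_*$ so that
$$K:=(4/3)^\kappa>800\,\Gamma^4\varepsilon^{-2},\qquad N_*\ge8\Gamma^2\varepsilon^{-1}+4.$$
Subtract a constant from $c=c_z$ so that $\beta(c)=0$. Write
$$e=e(O),\quad m=\frac eN,\quad r^2=\frac{32\Gamma^2e}{\varepsilon^2},\quad R^2=\frac{Ke}{16\Gamma^2}.$$
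Then $r<R$, and we choose $\gamma_*$ so that $R\le R_0$. By (4.4),
$$e(P)\ge|P|\,m\quad\text{if }|P|\le N, \tag{C.1}$$
$$e(P)\ge Ke>25\Gamma^2r^2\quad\text{if }|P|\le3N/4. \tag{C.2}$$

If two entries of $O$ were within $2R$, Lemma 3.3(b) would give a cycle $P$ with $|P|\le N/2$ and
$$\sqrt{e(P)}\le\sqrt e+\tfrac12\sqrt{Ke}<\sqrt{Ke}.$$
This contradicts (C.2), so $O$ is $R$-separated.

Put $D=D_{O,R}$, $c^*=c+\varepsilon D$ and $\beta^*=\beta(c^*)$. Then $0\le\beta^*\le m$, and we must prove that $\beta^*=m$. Let $(y_k)$ be calibrated for $c^*$, and write $D_k=D(y_k)$. In this appendix, $e(P)$ always denotes the excess for $c$.

*Step 1: the calibrated schedule stays close to $O$.* Let $v$ and $v^*$ be the functions of Lemma 3.2 for $c$ and $c^*$, and put $g=v^*-v$. Then
$$g(y')-g(y)=\hat c^*(y,y')-\hat c(y,y')-\varepsilon D(y)+\beta^*. \tag{C.3}$$
In particular, $g(o_{i+1})-g(o_i)\ge-\hat c(o_i,o_{i+1})$. Summing along arcs of $O$ shows that the oscillation of $g$ on $O$ is at most $e$.

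Put $t^2=2e/\varepsilon$, so that $t\le r$. Both reduced costs are at most $e$ on each edge of $O$. If $d(y,o_i)\le t$, then (3.1) shows that $\hat c(o_{i-1},y)$ and $\hat c^*(o_{i-1},y)$ both lie in $[0,B]$, where $B=(\sqrt e+\Gamma t)^2$. By (C.3),
$$-B\le g(y)-g(o_{i-1})\le B+e.$$
The oscillation of $g$ on $\{D\le t^2\}$ is thus at most $2e+2B\le14\Gamma^2e/\varepsilon$.

Along the calibrated schedule, (C.3) gives
$$\varepsilon D_k-\beta^*\le g(y_k)-g(y_{k+1}). \tag{C.4}$$
If $D_k>t^2$, the left side is at least $\varepsilon D_k/2>e$. Since $g$ is bounded, infinitely many indices have $D_k\le t^2$. For two consecutive such indices $i<j$, summing (C.4) yields
$$\frac\varepsilon2\sum_{i<k<j}D_k\le g(y_i)-g(y_j)+\beta^*\le\frac{16\Gamma^2e}\varepsilon.$$
After discarding an initial segment, we therefore have $D_k=d(y_k,O)^2\le r^2$ for every $k\ge0$. Label each index $k$ by the entry of $O$ nearest to $y_k$.

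*Step 2: the lengths of returns.* Call $(i,j)$ a *return* if $0<j-i\le3N/2$ and the two indices have the same label. Let $P=(y_i,\dots,y_{j-1})$. Lemma 3.3(a), applied to $c^*$, gives
$$e(P)+\sum_{k=i}^{j-1}(\varepsilon D_k-\beta^*)\le2\Gamma^2(D_i+D_j). \tag{C.5}$$
Hence $e(P)\le\frac32e+4\Gamma^2r^2\le9\Gamma^2r^2$. By (C.2), $j-i>3N/4$.

If $j-i>N$, two entries of $P$ have the same label and are within $2r$. Lemma 3.3(b) then gives a cycle of period at most $3N/4$ and excess at most $(3\Gamma r+2\Gamma r)^2$. This contradicts (C.2). Every return therefore satisfies
$$3N/4<j-i\le N. \tag{C.6}$$
We may now use (C.1) in (C.5), obtaining
$$\sum_{k=i}^{j-1}(\varepsilon D_k+m-\beta^*)\le2\Gamma^2(D_i+D_j). \tag{C.7}$$

*Step 3: counting returns.* Each index starts at most one return and ends at most one. Otherwise, by (C.6), the other two ends would form a return of length less than $N/4$.

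Let $b=\lfloor3N/4\rfloor$. By (C.6), any $b$ consecutive indices have distinct labels. For $k\ge N$, the blocks $\{k-b+1,\dots,k\}$ and $\{k+1,\dots,k+b\}$ thus share at least $2b-N\ge\nu$ labels, where $\nu=N/2-2$. So at least $\nu$ returns $(i,j)$ satisfy $i\le k<j$.

All summands in (C.7) are nonnegative. Summing over the returns contained in $[0,T]$ gives
$$\nu\sum_{k=N}^{T-N}(\varepsilon D_k+m-\beta^*)\le4\Gamma^2\sum_{k=0}^TD_k.$$
Since $\nu\varepsilon\ge4\Gamma^2$, we conclude that
$$\nu\,(T-2N+1)(m-\beta^*)\le8\Gamma^2Nr^2.$$
Letting $T\to\infty$ gives $\beta^*=m$. ∎

## Appendix D. Proof of Theorem 4.5

Steps 1 and 2 prove that systems with an optimal cycle are dense in $\mathcal Z$. Step 3 makes the cycle strictly optimal, and Step 4 proves openness.

For the first two steps, suppose that the ball of radius $2\delta$ around some $z_0\in\mathcal Z$ contains no system with an optimal cycle. We may assume that this ball lies in $\mathcal N$.

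*Step 1: a uniform polynomial lower bound.* Take $\varepsilon=\min\{1,\delta/C_0\}$, and let $\kappa,N_*,\gamma_*$ be given by Lemma 4.4. By compactness, $e_{z_0}$ has a positive lower bound on the cycles of period less than $N_*$. By continuity, there are $\gamma\in(0,\gamma_*]$ and $\delta_1\in(0,\delta]$ such that these cycles have excess at least $\gamma$ for all $z\in B(z_0,\delta_1)$. We claim that
$$e_z(P)\ge\gamma\,|P|^{-\kappa}\quad\text{for all cycles }P\text{ and all }z\in B(z_0,\delta_1). \tag{D.1}$$

Suppose that this fails for some $z$ and $P_0$. Let $O$ minimize $e_z(P)|P|^\kappa$ among the cycles with $|P|\le|P_0|$. Then $0<e_z(O)<\gamma$, so $|O|\ge N_*$, and (4.4) holds. By Lemma 4.4, $O$ is $R$-separated and optimal for $c_z+\varepsilon D_{O,R}$. By Lemma 4.2, it is optimal for some $z'$ within distance $\delta$ of $z$. This is a contradiction, and (D.1) follows.

*Step 2: violation of the bound.* Put
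$$\alpha_j=\frac1{\dim\Sigma}\Big(1+\frac1{2\kappa}\Big)^j.$$
Fix an integer $J$ with $\alpha_J>\kappa$. Then fix $\varepsilon_1\in(0,1]$ with $JC_0\varepsilon_1<\delta_1$.

We claim that, for every sufficiently large integer $T$ and $0\le j\le J$, there are $z_j\in\mathcal Z$ and a cycle $P_j$ with
$$\|z_j-z_0\|_{C^2}\le jC_0\varepsilon_1,\qquad|P_j|\le3^jT,\qquad e_{z_j}(P_j)\le T^{-\alpha_j}. \tag{D.2}$$

Among $T+1$ consecutive points of a schedule calibrated for $z_0$, two are within $CT^{-1/\dim\Sigma}$. Lemma 3.3(a) gives (D.2) for $j=0$.

Assume (D.2) for some $j<J$. Define $\eta$ and $R$ by
$$\eta=T^{-\alpha_j},\qquad4\Gamma^2R^2=\eta^{1+1/(2\kappa)}=T^{-\alpha_{j+1}}.$$
For large $T$, we have $R\le R_0$. Starting from $P_j$, apply Lemma 3.3(b) as long as the current cycle has two entries within $2R$. Each application at least halves the period. We end with an $R$-separated cycle $O$ such that $|O|\le3^jT$ and
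$$\sqrt{e_{z_j}(O)}\le\sqrt\eta+2\Gamma R\log_2(3^jT)\le2\sqrt\eta,$$
the last inequality holding for large $T$.

By (D.1), $|O|\ge(\gamma/(4\eta))^{1/\kappa}$. Therefore, again for large $T$,
$$\frac{e_{z_j}(O)}{|O|}\le\gamma^{-1/\kappa}(4\eta)^{1+1/\kappa}\le\frac{\varepsilon_1R^2}2.$$
Lemmas 4.2 and 4.3, applied with $\varepsilon_1$, now give $z_{j+1}$ and $P_{j+1}$ satisfying (D.2). The finitely many conditions imposed on $T$ involve only constants fixed in advance. This proves the claim.

Combining (D.1) with (D.2) for $j=J$ gives
$$\gamma\,(3^JT)^{-\kappa}\le T^{-\alpha_J}.$$
This is false for large $T$. Hence systems with an optimal cycle are dense in $\mathcal Z$.

*Step 3: strict optimality.* Suppose that $z$ has an optimal cycle, and let $O$ be one of least period. Its entries are distinct, by Lemma 3.3(b) with $t=0$. Every edge $(o_i,o_j)$ with $j\not\equiv i+1$ has positive reduced cost, since otherwise it would close a shorter optimal cycle.

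Apply Lemma 4.2, around $z$, with small $R$ and arbitrarily small $\varepsilon$. Write $D=D_{O,R}$. Then $O$ is optimal for $z'$, and $\beta(c_{z'})=\beta(c_z)-s$. With $V=v+\varepsilon D/2$, we obtain
$$c_{z'}(y,y')-\beta(c_{z'})+V(y')-V(y)\ge\hat c_z(y,y')+\frac\varepsilon2\big(D(y)+D(y')\big).$$
The right side is at least $\varepsilon\Delta_O^2/2$ near the edges of $O$. It is continuous, and positive elsewhere on the compact set $\mathcal E$. This gives (4.1) and proves (i) and (ii).

*Step 4: openness.* Assume ***A3***, and let $O$, of period $N$, satisfy (4.1) for $z$. Write $\Delta=\Delta_O$. The semiconcave function $c(\cdot,o_{i+1})$ is touched from above at $o_i$ by a smooth function. By (4.2) and ***A3***, the relevant leg cost is therefore $C^2$ near $(\zeta(o_{i-1}),o_i)$. Consequently, as $\tilde z\to z$, the costs $\tilde c$ converge to $c$ uniformly on $\mathcal E$, and in $C^2$ near the edges of $O$.

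Take disjoint closed balls $B_i$ of small radius $r$ around the $o_i$, with normal coordinates. Call a cycle *tubular* if its period is a multiple of $N$ and, after a shift, $y_k\in B_k$ for all $k$.

By (4.1), the Hessian of the total cost at any repetition of $O$ is at least $2aI$. Each variable occurs in only two argument positions of this sum. Thus, for small $r$ and $\tilde z$ close to $z$, the Hessian of the total $\tilde c$-cost is at least $aI$ at all tubular cycles, uniformly in the period.

Let $\tilde O$ minimize the total $\tilde c$-cost over $B_0\times\dots\times B_{N-1}$, and let $\tilde\beta$ be its mean cost. As $\tilde z\to z$, we have $\tilde O\to O$. Hence $\tilde O$ is an interior critical point, and so are its repetitions. Put
$$\tilde w(y,y')=\tilde c(y,y')-\tilde\beta+V(y')-V(y)-\frac a8\Delta_{\tilde O}(y,y')^2.$$
For small $r$, strong convexity gives
$$\sum_P\tilde w\ge0\quad\text{for every tubular cycle }P. \tag{D.3}$$

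Choose $r_1\in(0,r)$ so that $(N+1)w\le ar^2/8$ on $\{\Delta\le r_1\}$. Since $\tilde w\to w-a\Delta^2/8$ uniformly, for $\tilde z$ close to $z$ we have
$$(N+1)\tilde w\le\frac{ar^2}4\ \text{ on }\{\Delta\le r_1\},\qquad\tilde w\ge\frac a2\Delta^2\ \text{ on }\{\Delta>r_1\}. \tag{D.4}$$

Let $P$ be a cycle that is not tubular. Then it has an edge with $\Delta>r$. In each maximal run of edges with $\Delta\le r$, consider the stretch from the first to the last edge with $\Delta\le r_1$, if there are any. Appending entries of $O$ completes this stretch to a tubular cycle. This adds at most $N+1$ edges, all with $\Delta\le r_1$. By (D.3) and (D.4), the sum of $\tilde w$ over the stretch is at least $-ar^2/4$.

The edge following the run contributes at least $ar^2/2$, and all remaining edges contribute nonnegative amounts. Hence $\sum_P\tilde w\ge0$ for every cycle $P$, with equality for $\tilde O$.

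Both $\tilde c$ and $\tilde c-a\Delta_{\tilde O}^2/8$ therefore have optimal average $\tilde\beta$. Applying the first part of Lemma 3.2 to the second cost gives (4.1) for $\tilde z$ and $\tilde O$. This proves (iii). ∎

## Appendix E. Proof of Theorem 4.6

Let $w$ be as in (4.1), and write $\Delta_k=\Delta_O(y_k,y_{k+1})$ and $N=|O|$. A minimal schedule also minimizes $\sum w$ for its length and end points.

A finite strongly connected graph has a period $p$ and a threshold $L_0\ge1$ with the following property. The lengths of walks between two given vertices lie in one residue class modulo $p$, and include all members of that class that are at least $L_0$.

For large $L$, we can therefore construct the following competitor. Go from $y_0$ to $o_0$ in a bounded number of steps. Repeat $O$ until the number of remaining steps lies in $[L_0,L_0+N)$, and then go to $y_L$. The last number is in the required residue class, because a schedule of length $L$ from $y_0$ to $y_L$ exists. Since $w$ vanishes along $O$, this gives
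$$\sum_{k=0}^{L-1}\Delta_k^2\le C. \tag{E.1}$$
For bounded $L$, (E.1) is immediate.

Fix $r\in(0,1)$ such that $O$ is $r$-separated, and let
$$E=\{k:\Delta_k>r\}\cup\{0,L-1\}.$$
By (E.1), $|E|$ is bounded. Consecutive edges with indices outside $E$ follow the cyclic order of $O$.

The function $y\mapsto w(o_{i-1},y)+w(y,o_{i+1})$ differs by a constant from the function in (4.2). It is semiconcave, nonnegative, and zero at $o_i$. As in Lemma 3.2, it is at most $Cd(y,o_i)^2$, and so is each of its two nonnegative terms.

Suppose that $i<j$ and that $[i,j]$ does not meet $E$. Replace $y_{i+1},\dots,y_j$ by the corresponding entries of $O$. Minimality and (4.1) give
$$\sum_{k=i}^j\Delta_k^2\le C_1(\Delta_i^2+\Delta_j^2)$$
for a constant $C_1>1$.

Fix $k$, and put $S_t=\sum_{|j-k|\le t}\Delta_j^2$. For $1\le t<\operatorname{dist}(k,E)$, the last inequality reads $S_t\le C_1(S_t-S_{t-1})$, that is,
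$$S_{t-1}\le(1-C_1^{-1})S_t.$$
Iterating and using (E.1) proves (4.5), with $\theta=(1-C_1^{-1})^{1/2}$.

For an infinite minimal schedule, (E.1) shows that only finitely many indices have $\Delta_k>r$. Letting $L\to\infty$ in (4.5) gives the last assertion. ∎
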